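# A Sharp Computational Threshold for Bayesian Rank Aggregation between Condorcet's and Mallows' Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under uniform priors, the most probable winner is easy to find in Condorcet's model and hard to find in Mallows' model. We connect the two by giving Condorcet's model a prior that loses a factor $e^{-t}$ for each cyclic triple in the ground truth. We show that the worst-case complexity changes when the number $m$ of alternatives passes $4/t$. For every fixed rational dispersion and every fixed $\delta>0$, if $m\ge 4/t+m^\delta$, then no polynomial-time randomized algorithm samples the posterior or finds a winner with expected loss within $1/m$ of optimal, unless NP = RP. Conversely, let $r=\max\{m-4/t,0\}$ and suppose that $r\le m/2$. Then a Gibbs sampler has relaxation time $O(m)e^{O(r^2)}$ on every profile, and for large $r$ we construct profiles on which it is $e^{\Omega(r^2)}$.

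## 1 INTRODUCTION

In Bayesian rank aggregation, votes are noisy reports about an unknown ground truth, and the goal is a decision with small posterior expected loss (Azari Soufiani et al., 2014). The ground truth is an arbitrary tournament in Condorcet's model and a linear order in Mallows' model. With a uniform prior, the first posterior is a product distribution, whereas the second encodes NP-hard problems.

Hughes, Hwang and Xia (2015) showed that Condorcet's model remains tractable when the prior is not too far from uniform. Their mixing time bound is polynomial when $d_{max}$, the largest ratio of two prior probabilities, is polynomial. They also asked whether Bayesian decisions resist randomized approximation.

A natural reason to leave the uniform prior is the belief that the truth has few cycles. The simplest prior expressing this belief is proportional to $e^{-t\,c(W)}$, where $c(W)$ counts the cyclic triples of the tournament $W$. It treats all alternatives alike. It gives the usual Condorcet posterior at $t=0$ and the Mallows posterior at $t=\infty$. Since $d_{max}=e^{\Theta(tm^3)}$, the guarantee of Hughes et al. is polynomial only for $t=O(m^{-3}\log m)$. This raises the following question:

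*How strongly can the prior penalize cycles before Bayesian decisions become intractable?*

**Our contributions.** The answer is $t=(4+o(1))/m$. More precisely, the complexity is governed by the *excess* $r=\max\{m-4/t,0\}$.

Our main result is a lower bound for all algorithms (Theorem 1). If $r\ge m^\delta$ for a fixed $\delta>0$, then posterior sampling is NP-hard under randomized reductions. So are estimating and minimizing the exact Top-1 loss to additive error $1/m$. This holds at every fixed rational dispersion, with polynomially many votes, and for every efficiently computable penalty in this range, up to $t=\infty$.

For $t\le 8/m$ we prove that a Gibbs sampler has relaxation time $O(m)e^{O(r^2)}$ (Theorem 2). Hence Theorem 1 does not extend to $r=m^{o(1)}$ unless NP has randomized subexponential algorithms. An example shows that the exponent $r^2$ is optimal for this sampler, and that no reversible local chain improves on it (Proposition 1).

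**Related Work and Discussions.** The two endpoints are known. Young (1988) and Azari Soufiani et al. (2014) treat $t=0$. Hardness at $t=\infty$ comes from Kemeny's rule (Bartholdi et al., 1989; Procaccia et al., 2012; Hughes et al., 2015). Those reductions concentrate the posterior on optimal rankings. Near $t=4/m$ the prior is too weak to enforce transitivity, so a different mechanism is needed.

Our posterior is an Ising model on $N=\binom m2$ spins whose positive semidefinite interaction matrix has norm $tm/4$. Such models can be sampled efficiently when the norm is below 1 (Eldan et al., 2022) or equal to 1 (Chen et al., 2025). Tractability for $t\le4/m$ therefore follows from known results. Galanis et al. (2024) proved hardness at every constant norm above 1, using bimodal gadgets in the manner of Sly (2010).

The closest work is by Galanis, Štefankovič and Vigoda (2026). They prove hardness at norm $1+N^{-1/2+\varepsilon}$, and explain how the critical algorithm extends slightly past norm 1. These hardness reductions design the interaction matrix to encode the instance. Here the matrix is prescribed by the prior, and the votes control only the external field. Theorem 1 shows that sampling is still hard at norm $1+N^{-1/2+\varepsilon}$ for this *single matrix of each size*. We use the field to pin some comparisons. The remaining ones form one coupled system whose dominant phases are minimum bisections.

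Theorem 2 uses stochastic localization (Chen and Eldan, 2022), which Chen et al. (2025) apply to the same type of sampler. Our additional ingredient is a covariance bound above criticality. It adapts a standard derivation of concentration from the Prékopa–Leindler inequality (Maurey, 1991; Bobkov and Ledoux, 2000). Comparable mixing windows have been obtained for the hard-core model (Ju et al., 2026) and for sparse ferromagnets (Pei, 2026).

## 2 PRELIMINARIES

A profile $R$ is a list of linear orders over $m\ge3$ alternatives. The margin $w_R(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. Any antisymmetric array of even margins can be realized with $O(1+\sum|w_R(a,b)|)$ votes (McGarvey, 1953).

In Condorcet's model with dispersion $\varphi=e^{-\beta}\in(0,1)$, the likelihood of a tournament $W$ is proportional to $\varphi^{\mathrm{KT}(W,R)}$. Here KT counts pairwise disagreements. The *exact Top-1 loss* of an alternative is 0 if it beats every other alternative in $W$, and 1 otherwise.

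**Definition 1.** The *cycle-averse prior* with penalty $t\in(0,\infty]$ is $\Pr(W)\propto e^{-t\,c(W)}$, with $\infty\cdot0=0$. We write $\pi$ for the posterior, $M=4/t$, and $r=\max\{m-M,0\}$.

Let $x_{ab}=1$ if $a\succ_W b$ and $x_{ab}=-1$ otherwise. The *score* of $a$ is $y_a=\sum_{b\ne a}x_{ab}$. For a vector $\theta$ we write $\theta_{ab}=\theta_a-\theta_b$ and $\theta(S)=\sum_{a\in S}\theta_a$, and $|\theta|$ is the Euclidean norm.

Counting transitive triples by their top element gives $c(W)=(m^3-m)/24-|y|^2/8$ (Kendall and Babington Smith, 1940). Thus, for finite $t$,
$$\pi(W)\propto\exp\Big(\frac{|y|^2}{2M}+\sum_{a<b}h_{ab}x_{ab}\Big),\qquad h_{ab}=\tfrac\beta2w_R(a,b).\tag1$$

We use the Gaussian transformation of Hubbard (1959). Let $\mathcal H$ be the space of vectors with coordinate sum zero. On $\mathcal H$ we have $\sum_{a<b}\theta_{ab}^2=m|\theta|^2$. Given $W$, draw $\theta\in\mathcal H$ from the Gaussian with mean $y/M$ and covariance $I/M$. The joint density is proportional to
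$$\exp\Big(-\frac M2|\theta|^2+\sum_{a<b}(\theta_{ab}+h_{ab})x_{ab}\Big).\tag2$$

Put $f(u)=u^2/2-\ln\cosh u$. We need three facts about this even function.

- **(F1)** Both $f$ and $u^4/12-f(u)$ are convex, and $0\le u^4/12-f(u)\le u^6/45$. Indeed, $f''(u)=\tanh^2u$ lies between $u^2-2u^4/3$ and $u^2$.
- **(F2)** The function $v\mapsto f(\sqrt v)$ is convex, because $\tanh(u)/u$ decreases for $u>0$. In particular, $f(u)/u^2$ is nondecreasing in $|u|$.
- **(F3)** We have $\frac12(f(u+v)+f(u-v))-f(u)\ge f(v)$, because $\cosh(u+v)\cosh(u-v)=\cosh^2u+\sinh^2v\le\cosh^2u\cosh^2v$.

We also use two inequalities on Euclidean space (see Brascamp and Lieb, 1976).

- **Brascamp–Lieb.** A density proportional to $e^{-G}$, with $\nabla^2G\succeq\lambda I$ and $\lambda>0$, has covariance at most $I/\lambda$.
- **Prékopa–Leindler.** If nonnegative measurable functions satisfy $g(\frac{u+v}2)^2\ge g_1(u)g_2(v)$ for all $u,v$, then $(\int g)^2\ge\int g_1\int g_2$.

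The *relaxation time* $\tau_{rel}$ of a reversible chain is the supremum of $\mathrm{Var}_\pi(g)/\frac12E(g(W)-g(W'))^2$ over nonconstant $g$. Here $(W,W')$ is one stationary step. If all eigenvalues are nonnegative, then $\lceil\tau_{rel}(\ln\pi(W_0)^{-1}+\ln\epsilon^{-1})\rceil$ steps from $W_0$ suffice for variation distance $\epsilon$ (Sinclair, 1992).

## 3 HARDNESS ABOVE THE THRESHOLD

**Theorem 1.** *Fix a rational $\varphi\in(0,1)$ and $\delta\in(0,1)$. Let $t(m)\in\mathbb Q_{>0}\cup\{\infty\}$ be computable in time polynomial in $m$, with $m-4/t(m)\ge m^\delta$ for all large $m$. Consider Condorcet's model with the cycle-averse prior of penalty $t(m)$. Unless NP = RP, no polynomial-time randomized algorithm performs any one of the following tasks on all profiles:*

*(a) with probability at least $2/3$, output an alternative whose expected exact Top-1 loss is within $1/m$ of the minimum;*

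*(b) with probability at least $2/3$, estimate this expected loss for a given alternative to within $1/m$;*

*(c) output a tournament whose distribution is within variation distance $1/4$ of $\pi$.*

**Proof:** We first develop the construction for small $t$, and then give the reduction.

A *pattern* prescribes the directions of some pairs, called *forced*. The other pairs are *free*.

**Lemma 1.** *Let $t\le1$. Give each forced pair of a pattern the same even margin $w\ge3m^3/\beta$, and each free pair margin 0. Then $\pi$ is within variation distance $e^{-m^3}$ of the prior conditioned on obeying the pattern.*

**Proof:** All obedient tournaments have the same likelihood, and every other tournament has at most $e^{-3m^3}$ times that likelihood. Both $d_{max}$ and the number of tournaments are at most $e^{m^3}$. □

We can *pad* a pattern by forcing extra alternatives to the bottom in a fixed linear order. They lie in no cyclic triple, so the conditioned prior on the original alternatives is unchanged.

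**Definition 2 (block pattern).** Let $\Lambda$ be a large integer and let $2\le q\le\Lambda$ be even. For $i\ne j$ let $J_{ij}=J_{ji}$ be nonnegative integers with $\sum_{i<j}J_{ij}\le\Lambda$. Let $s$ be an odd integer such that $m_0=qs$ and $r_0=m_0-M$ satisfy
$$\Lambda^{10}\le r_0\le\Lambda^{-15}m_0.\tag3$$
Put $\kappa=\lceil r_0/(16q\Lambda^6)\rceil$, $k_{ij}=\kappa J_{ij}$ for $i\ne j$, and $k_{ii}=(s-1)/2$. The *core* consists of the blocks $B_i=\{i\}\times\mathbb Z_s$ for $1\le i\le q$. For all $i,j,u$ and $1\le v\le k_{ij}$, force $(i,u)\succ(j,u+v)$.

For $i\ne j$ we have $k_{ij}\le r_0/q<s/2$, so the pattern is consistent. All pairs within a block are forced. Between two blocks, the forced pairs form a $2k_{ij}$-regular bipartite graph. Every alternative has equally many forced wins and losses.

Draw $W$ from the conditioned prior on the core, and then draw $\theta$ as in Section 2. Write $\theta=z+\xi$, where $z$ is constant on each block and $\xi$ sums to zero on each block. Denote the value of $z$ on $B_i$ by $\omega\zeta_i$, where
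$$\omega^2=\frac{3r_0}{4m_0}.$$
Thus $\zeta\in\mathbb R^q$ and $\sum_i\zeta_i=0$.

A *bisection* is a vector $\sigma\in\{\pm1\}^q$ with sum zero. Let $K(\zeta)=\sum_{i<j}J_{ij}\zeta_{ij}^2$, and let $K^*$ be its minimum over bisections. Call $\zeta$ *good* if it is within distance $\Lambda^{-2}$ of an optimal bisection.

**Lemma 2.** *There is an absolute constant $\Lambda_0$ such that for $\Lambda\ge\Lambda_0$:*

*(i) $E[e^{4|\zeta|}\mathbf 1\{\zeta\text{ is not good}\}]\le\exp(-r_0^2/\Lambda^9)$.*

*(ii) $\zeta$ and $-\zeta$ have the same law, and $1\le E[e^{2\xi(S)}\mid\zeta]\le e^{8/s}$ for every set $S$ of at most two core alternatives.*

**Proof:** The forced pairs contribute zero to every score. Summing out the free pairs in (2), we find that $\theta$ has density proportional to $e^{-Q(\theta)-F(\theta)}$, where
$$Q(\theta)=\frac12\sum_{\text{forced}}\theta_{ab}^2-\frac{r_0}2|\theta|^2,\qquad F(\theta)=\sum_{\text{free}}f(\theta_{ab}).$$
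By regularity, $\xi_{ab}$ sums to zero over the forced pairs in $B_i\times B_j$, and also over the free pairs. Therefore
$$Q(z+\xi)=Q(z)+Q(\xi),\qquad F(z+\xi)\ge F(z),\qquad Q(\xi)\ge\frac{s-r_0}2|\xi|^2\ge\frac s4|\xi|^2.\tag4$$
The second relation is Jensen's inequality. The third uses the pairs within blocks and (3).

*Proof of (ii).* The density of $\theta$ is even, which gives the first statement. Given $\zeta$, the law of $\xi$ is invariant under the shift $(i,u)\mapsto(i,u+1)$ of all blocks. Its mean is therefore zero. By (4) and the convexity of $F$, Brascamp–Lieb bounds the covariance of this law, and of each of its exponential tilts, by $2I/s$. So the function $\lambda\mapsto\ln E[e^{\lambda\xi(S)}\mid\zeta]$ has value and slope zero at 0, and second derivative in $[0,4/s]$. Take $\lambda=2$.

*Proof of (i).* Put
$$A=\frac{s^2\omega^4}{12}=\frac{3r_0^2}{64q^2},\qquad\eta=\frac{16q\kappa}{r_0}\in[\Lambda^{-6},2\Lambda^{-6}].$$
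Then $A\eta\ge3r_0^2/(64\Lambda^8)$. By (4), the density of $\zeta$ is proportional to $e^{-AU(\zeta)}\Gamma(\zeta)$, where
$$U(\zeta)=\frac{Q(z)+F(z)}A+4q^2,\qquad\Gamma(\zeta)=E'e^{F(z)-F(z+\xi)}\le1.$$
Here $E'$ is expectation under the Gaussian density proportional to $e^{-Q(\xi)}$.

We first bound $\Gamma$ from below. Under $E'$ each $\xi_{ab}$ is centered with variance at most $4/s$. Since $u^4/12-f(u)$ is convex,
$$E'f(z_{ab}+\xi_{ab})-f(z_{ab})\le\frac{E'(z_{ab}+\xi_{ab})^4-z_{ab}^4}{12}\le\frac{2z_{ab}^2}s+\frac4{s^2}.$$
If all $|\zeta_{ij}|\le3$, then summing over pairs and applying Jensen's inequality gives
$$-\ln\Gamma(\zeta)\le\tfrac{27}4r_0q+2q^2\le A\eta/4.\tag5$$

Next we compute $U$. Substitution gives
$$U(\zeta)=\eta K(\zeta)+\sum_{i<j}\Big(1-\frac{2k_{ij}}s\Big)\frac{12f(\omega\zeta_{ij})}{\omega^4}-8q|\zeta|^2+4q^2.\tag6$$
Because $\sum_i\zeta_i=0$, we have the identity
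$$\sum_{i<j}\zeta_{ij}^4-8q|\zeta|^2+4q^2=q\sum_i(\zeta_i^2-1)^2+3(|\zeta|^2-q)^2=:P(\zeta).$$
This identity drives the reduction: the zeros of $P$ are exactly the bisections.

Both $k_{ij}/s$ and $\omega^2$ are at most $\Lambda^{-15}$. For $|\zeta|\le\Lambda$, (F1) therefore shows that
$$0\le P(\zeta)+\eta K(\zeta)-U(\zeta)\le O(q^2\Lambda^6\Lambda^{-15})\le\eta/4.\tag7$$

Let $\sigma\in\{\pm1\}^q$ be a nearest sign vector to $\zeta$, and put $\rho=|\zeta-\sigma|$. We always have $P(\zeta)\ge\rho^2$. If $\rho\le1/2$, then also $P(\zeta)\le36q\rho^2$ and $|K(\zeta)-K(\sigma)|\le10\Lambda\rho$. Consider three regions.

1. *The ball of radius $\Lambda^{-4}$ around an optimal bisection.* Here $U\le\eta(K^*+1/2)$. By (5), $e^{-AU}\Gamma\ge e^{-A\eta(K^*+3/4)}$. The $(q-1)$-dimensional volume of the ball is at least $\Lambda^{-5\Lambda}$.

2. *Points that are not good and have $|\zeta|\le\Lambda$.* If $\rho>\Lambda^{-2}$, then $P\ge\Lambda^{-4}\ge\eta(K^*+3)$, since $K^*\le4\Lambda$. Otherwise $|\sum_i\sigma_i|\le\sqrt q\rho<1$, so $\sigma$ is a bisection, and it is not optimal. Then $K(\sigma)\ge K^*+4$ and $K(\zeta)\ge K^*+3$. In both cases (7) gives $U\ge\eta(K^*+11/4)$. The region has volume at most $(2\Lambda)^\Lambda$.

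3. *Points with $|\zeta|\ge\Lambda$.* On the sphere $|\zeta|=\Lambda$, (7) gives $U-4q^2\ge3(\Lambda^2-\Lambda)^2-1-4\Lambda^2\ge|\zeta|^2$. By (6) and (F2), $(U-4q^2)/|\zeta|^2$ is nondecreasing along rays. Hence $U\ge|\zeta|^2\ge\eta(K^*+3)+|\zeta|^2/2$ throughout the region. Since $A$ is large, the integral of $e^{4|\zeta|-A|\zeta|^2/2}$ over the region is at most 1.

The first region bounds the normalizing constant from below. So the expectation in (i) is at most
$$\Lambda^{5\Lambda}\big((2\Lambda)^\Lambda e^{4\Lambda}+1\big)e^{-2A\eta}\le\exp(-r_0^2/\Lambda^9),$$
where we used $r_0\ge\Lambda^{10}$. □

**Claim 1.** *Given a graph $G$ and an integer $1\le\ell\le|V(G)|$, one can construct in polynomial time an even $q$ and polynomially bounded nonnegative integers $J_{ij}$ with the following property. Every optimal bisection has $\sigma_3=-\sigma_2$, and has $\sigma_1\sigma_2=-1$ if and only if $G$ has an independent set of size $\ell$.*

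**Proof:** Replace each vertex of $G$ by two nonadjacent twins. Add $2\ell-1$ mutually nonadjacent new vertices, each adjacent to all twins, and call the result $G'$. If $G$ has an independent set of size $\ell$, then no maximum independent set of $G'$ contains a new vertex. Otherwise the new vertices form the unique maximum independent set.

Use one coordinate for each vertex of $G'$, with coordinate 2 assigned to a new vertex. Add two further coordinates, numbered 1 and 3. Put $\chi_v=(1+\sigma_1\sigma_v)/2$ and
$$\mathcal E(\sigma)=\sigma_2\sigma_3-4\sum_{v\in V(G')}\chi_v+8\sum_{uv\in E(G')}\chi_u\chi_v.$$
Dropping a selected vertex that has a selected neighbor lowers the total of the last two terms. So the minimizers are the vectors in which $\sigma_3=-\sigma_2$ and $\chi$ indicates a maximum independent set.

Double the number of coordinates by adding unused ones, so that every assignment extends to a bisection. Up to a constant, $\mathcal E=-\sum_{i<j}J'_{ij}\sigma_i\sigma_j$ with integers $J'_{ij}$. Set $J_{ij}=J'_{ij}+\max|J'|$. Since $\sum_{i<j}\sigma_i\sigma_j$ is constant on bisections, so is $K-2\mathcal E$. □

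We now decide an INDEPENDENT SET instance $(G,\ell)$ using an algorithm for (a), (b) or (c). Construct $q$ and $J$ by Claim 1. Also construct an equivalent instance of the NP-complete problem FEEDBACK ARC SET (Karp, 1972), on a digraph with $p$ vertices. Choose an integer $\Lambda\ge\max\{p,q,\sum_{i<j}J_{ij},\beta\}$ of polynomial size that exceeds a sufficiently large constant. Set
$$m=\Lambda^{\lceil40/\delta\rceil},$$
so that $m-M\ge\Lambda^{40}$. Below, $o(1)$ refers to $\Lambda\to\infty$.

**Case 1: $M\ge\Lambda^{26}$.** Let $s$ be the smallest odd integer with $qs\ge M+\Lambda^{10}$. Then (3) holds and $m_0+2\le m$.

Build the block pattern, and choose $a_i\in B_i$ for $i=1,2,3$. Add two alternatives $d_2,d_3$. Leave the pair $\{d_2,d_3\}$ free. Leave $d_j$ free against $a_1$ and $a_j$, and force it to beat the rest of the core. Pad to $m$ alternatives and apply Lemma 1.

Under the conditioned prior only $d_2$ or $d_3$ can win, since all other alternatives have a forced loss. We compare their winning probabilities. Expectations and scores below refer to the core alone.

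Let $Z$ be the total weight $\sum e^{-tc(W)}$ of the obedient core tournaments. Suppose that $d_j$ is added to the core and loses exactly to a set $S$ of size $k$. The new cyclic triples correspond to the core arcs entering $S$. Their number is
$$n(S)=\tfrac12\big(k(m_0-k)-y(S)\big).$$
A winner lies in no cyclic triple. Hence the tournaments won by $d_3$ have total weight $ZZ_2$, and those won by $d_2$ have total weight $ZZ_3$, where
$$Z_j=\sum_{S\subseteq\{a_1,a_j\}}Ee^{-t\,n(S)}.$$
All obedient tournaments together weigh at most $32Z$, because there are five new free pairs and adding alternatives removes no cyclic triple.

Given $W$, the variable $\theta(S)$ is Gaussian with mean $y(S)/M$ and variance $k(m_0-k)/(m_0M)$. Thus, for $k\le2$,
$$Ee^{-t\,n(S)}=\gamma_kEe^{2\theta(S)},\qquad\gamma_k=\exp\Big(-\frac{2k(m_0-k)(m_0+1)}{m_0M}\Big)=e^{-2k}+o(1).$$

Write $\zeta_S=\sum_{i:a_i\in S}\zeta_i$, and define $\sigma_S$ likewise. By Claim 1, for the sets $S$ above, $\sigma_S^2$ is the same for all optimal bisections $\sigma$. Lemma 2(ii) gives
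$$Ee^{2\theta(S)}=(1+O(1/s))\,E\cosh(2\omega\zeta_S),$$
and $1/s=o(\omega^2)$ by (3). The quantity $(\cosh(2\omega\zeta_S)-1)/\omega^2$ always lies in $[0,e^{4|\zeta|}]$. It equals $2\sigma_S^2+o(1)$ when $\zeta$ is good. By Lemma 2(i),
$$Ee^{2\theta(S)}=1+2\omega^2\sigma_S^2+o(\omega^2).$$
The singleton terms cancel to this accuracy in $Z_2-Z_3$. Since $\sigma_3=-\sigma_2$, we obtain
$$Z_2-Z_3=\big(8e^{-4}\sigma_1\sigma_2+o(1)\big)\omega^2.$$

We have $\omega^2\ge3\Lambda^{10}/(4m)$. So, even after the error in Lemma 1, the posterior winning probabilities of $d_2$ and $d_3$ differ by at least $3/m$. The sign of the difference reveals $\sigma_1\sigma_2$. All other alternatives win with probability at most $e^{-m^3}$. An algorithm for (a), or a constant number of calls to one for (b), therefore decides $(G,\ell)$ with bounded error.

For (c), note that $\omega\zeta_i-y(B_i)/(Ms)$ is a centered Gaussian of variance at most $1/(Ms)=o(\omega^2)$. By Lemma 2(i), the sign of $y(B_1)y(B_2)$ equals $\sigma_1\sigma_2$ with probability $1-o(1)$. One approximate sample thus gives the correct answer with probability at least $3/4-o(1)$.

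**Case 2: $M<\Lambda^{26}$.** Now large blocks make the prior enforce transitivity, and a more conventional reduction works.

In the digraph, let $e_{ij}\in\{0,\pm1\}$ be the number of arcs $i\to j$ minus the number of arcs $j\to i$. For $i<j$ put $g_{ij}=\Lambda^6e_{ij}+u_{ij}$, with independent uniform $u_{ij}\in\{1,\dots,\Lambda^4\}$. For a tournament $T$ on the $p$ vertices define
$$\mathrm{cost}(T)=\sum_{i<j}g_{ij}\mathbf 1\{j\succ_Ti\},\qquad\Phi(T)=\mathrm{cost}(T)+2\Lambda^8c(T).$$
Since $\sum u_{ij}<\Lambda^6$, a cheapest linear order minimizes the number of backward arcs.

The isolation lemma (Mulmuley et al., 1987) states that independent uniform weights from $\{1,\dots,L\}$ on $k$ elements give any nonempty set family a unique lightest member with probability at least $1-k/L$. Apply it to the inversion sets of the orders with fewest backward arcs. With probability at least $1-\Lambda^{-2}$ there is a unique cheapest linear order $T^*$. As $\sum|g_{ij}|\le\Lambda^8$, we then have $\Phi(T)\ge\Phi(T^*)+1$ for every tournament $T\ne T^*$.

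Replace each vertex by a block of $s=\Lambda^{38}$ alternatives, and let $w=2\Lambda^3$. For $i<j$, give the pairs from block $i$ to block $j$ margin $wg_{ij}$. Fix a linear order within each block, and put the remaining $m-ps$ alternatives at the bottom in a fixed order. Give all these fixed comparisons margin $w$. Let $W^*$ be the linear order that follows them and orders the blocks by $T^*$.

Consider any tournament $W$ of positive prior probability. Suppose that it differs from $W^*$ on $D_0$ fixed comparisons and on $D_1$ pairs between blocks. Let $T$ be its restriction to one uniformly random member of each block. Then
$$c(W)\ge s^3Ec(T),\qquad D_1\le s^2\Lambda^2\Pr(T\ne T^*).$$
Also $ts>4\Lambda^{12}\ge2\Lambda^8\beta w$. Therefore
$$\begin{aligned}
\ln\frac{\pi(W^*)}{\pi(W)}&=t\,c(W)+\beta w\big(D_0+s^2E[\mathrm{cost}(T)-\mathrm{cost}(T^*)]\big)\\
&\ge\beta w\big(D_0+s^2E[\Phi(T)-\Phi(T^*)]\big)\ \ge\ 2\beta\Lambda(D_0+D_1).
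\end{aligned}$$
Summing over $W$ gives $1/\pi(W^*)\le(1+e^{-2\beta\Lambda})^{m^2}=1+o(1)$.

Each of (a), (b) and (c) therefore reveals the top alternative of $W^*$, and hence the first vertex of an order with fewest backward arcs. Repetition reduces the algorithm's error probability to $\Lambda^{-2}$. Delete this vertex and repeat, with the same $\Lambda$ and $m$ and fresh weights. With probability at least $1-2/\Lambda$ this finds a minimum feedback arc set.

The two cases together put INDEPENDENT SET in BPP. Thus NP ⊆ BPP, which implies NP = RP (Ko, 1982). □

## 4 MARKOV CHAIN FOR CYCLE-AVERSE PRIORS

We next show that the excess in Theorem 1 cannot be reduced much. Algorithm 1 alternates between the two conditional distributions of (2). Like the sampler of Hughes et al. (2015), it redraws all comparisons independently in each step.

> **Algorithm 1** Markov chain $\mathfrak M$.
>
> 1. Start from a tournament $W$ that agrees with every strict majority.
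> 2. Draw $\theta\in\mathcal H$ from the Gaussian with mean $y(W)/M$ and covariance $I/M$.
> 3. Independently for each $a<b$, set $a\succ_Wb$ with probability $1/(1+e^{-2(\theta_{ab}+h_{ab})})$, and $b\succ_Wa$ otherwise.
> 4. Repeat steps 2 and 3 for the required number of iterations, and return $W$.

**Theorem 2.** *There is an absolute constant $C$ such that for every profile, every $\varphi\in(0,1)$ and every $0<t\le8/m$, the chain $\mathfrak M$ satisfies*
$$\tau_{rel}\le(m+1)e^{C(r+1)^2}.$$
*It is within variation distance $\epsilon$ of $\pi$ after $O\big(me^{C(r+1)^2}(m^2+\ln\epsilon^{-1})\big)$ steps.*

**Proof:** We first bound the covariance of the scores.

**Lemma 3.** *Replace $1/M$ in (1) by any $\lambda\in(0,1/M]$, and let the $h_{ab}$ be arbitrary real numbers. Then:*

*(i) $\|\mathrm{Cov}(y)\|\le m^3$;*

*(ii) $\|\mathrm{Cov}(y)\|\le m/(1-m\lambda)$ if $\lambda<1/m$;*

*(iii) $\|\mathrm{Cov}(y)\|\le19(r+1)/\lambda^2$ if $r+1\le m/9$.*

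**Proof:** Part (i) holds because $|y|^2\le m^3$. The corresponding Gaussian variable satisfies $\mathrm{Cov}(\theta)=\lambda^2\mathrm{Cov}(y)+\lambda I$ on $\mathcal H$. By (2), its density is $e^{-V}$, where
$$V(\theta)=\sum_{a<b}f(\theta_{ab}+h_{ab})-\frac{m-1/\lambda}2|\theta|^2+\text{an affine function}.$$
Part (ii) now follows from Brascamp–Lieb.

For (iii), we show that $V$ is midpoint convex at large distances. Let $\Delta\in\mathcal H$ have $|\Delta|^2\ge\frac92(r+1)$. The average of $\Delta_{ab}^2$ over pairs is then at least $v_0=9(r+1)/m\le1$. By (F2) and (F1),
$$\sum_{a<b}f(\Delta_{ab})\ge m|\Delta|^2\,\frac{f(\sqrt{v_0})}{v_0}\ge m|\Delta|^2\,\frac{v_0}{18}=\frac{r+1}2|\Delta|^2.$$
Since $m-1/\lambda\le r$, (F3) gives, for every $\theta$,
$$\tfrac12\big(V(\theta+\Delta)+V(\theta-\Delta)\big)-V(\theta)\ge\tfrac12|\Delta|^2.\tag8$$

Let $X$ be the inner product of $\theta$ with a unit vector in $\mathcal H$, and let $\mu$ be its median. For $\rho\ge\sqrt{9(r+1)/2}$, apply Prékopa–Leindler with
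$$g=e^{-V-\rho^2/2},\qquad g_1=e^{-V}\mathbf 1\{X\le\mu\},\qquad g_2=e^{-V}\mathbf 1\{X\ge\mu+2\rho\}.$$
Its hypothesis holds by (8), and it yields $\Pr(X\ge\mu+2\rho)\le2e^{-\rho^2}$. The lower tail obeys the same bound. Hence
$$\mathrm{Var}(X)\le4\int_0^\infty\Pr(|X-\mu|\ge2\sqrt v)\,dv\le18(r+1)+16e^{-9/2}\le19(r+1).$$
This proves (iii). □

Let $\alpha(\lambda)$ be the smallest applicable bound in Lemma 3. Draw $W\sim\pi$ and set $Y_u=u\,y(W)+\mathsf B_u$, where $\mathsf B$ is an independent standard Brownian motion in $\mathcal H$. Given the path up to time $u$, the law of $W$ is proportional to
$$\pi(W)\exp\big(\langle Y_u,y\rangle-u|y|^2/2\big).$$
For $u<1/M$ this has the form in Lemma 3, with $\lambda=1/M-u$.

Fix a function $g$ of $W$, and put $v(u)=E\,\mathrm{Var}(g\mid Y_u)$. The process $E[g\mid Y_u]$ is a bounded martingale. It is a smooth function of $(u,Y_u)$ whose gradient in $Y_u$ is $\mathrm{Cov}(g,y\mid Y_u)$. Itô's formula and Cauchy–Schwarz give
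$$v'(u)=-E|\mathrm{Cov}(g,y\mid Y_u)|^2\ge-\alpha(1/M-u)\,v(u).$$

We have $v(0)=\mathrm{Var}_\pi(g)$. The pair $(W,Y_{1/M})$ has law (2), and consecutive states $W,W'$ of the stationary chain are conditionally i.i.d. given $\theta$. Thus the chain is reversible with nonnegative eigenvalues, and $v(1/M)=\frac12E(g(W)-g(W'))^2$. It follows that
$$\ln\tau_{rel}\le\int_0^{1/M}\alpha(\lambda)\,d\lambda.$$

If $r+1>m/9$, part (i) bounds the integral by $m^3/M\le2m^2\le162(r+1)^2$. Otherwise, use (ii) up to $\lambda=1/(m+1)$ and (iii) beyond that point. This bounds the integral by
$$\ln(m+1)+19(r+1)\max\{m+1-M,0\}\le\ln(m+1)+19(r+1)^2.$$

Finally, the initial state maximizes the likelihood. Its posterior probability is therefore at least $2^{-\binom m2}e^{-t\binom m3}=e^{-O(m^2)}$. □

**Remarks:** For $t\le8/m$, averaging over independent runs estimates the expectation of any efficiently computable loss with values in $[0,1]$ to within $\epsilon$. The time is $e^{O(r^2)}$ times a polynomial in the input size and $1/\epsilon$. All three tasks of Theorem 1 thus take polynomial time when $r=O(\sqrt{\log m})$, and subexponential time when $r=m^{o(1)}$. The following example shows that the exponent $r^2$ is not an artifact of the analysis.

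**Proposition 1.** *There are absolute constants $c_0,r_1>0$ with the following property. For every $\varphi\in(0,1)$, if $t\le8/m$ and $r\ge r_1$, then $\mathfrak M$ has $\tau_{rel}\ge e^{c_0r^2}$ on some profile. On that profile, the same bound holds for every chain that is reversible for $\pi$ and changes at most $c_0m^{3/2}r^{1/2}$ comparisons per step.*

**Proof:** Use the block pattern with $\Lambda=\Lambda_0$, $q=2$ and $J_{12}=0$. Let $s$ be the largest odd integer with $2s\le M+\Lambda^{-15}r$. Since $r_1\le r\le M$ and $r_1$ is large, (3) holds, $t\le1$, and $r_0=\Theta(r)$. Pad to $m$ alternatives and apply Lemma 1.

Let $X=\sum_{a\in B_1,b\in B_2}x_{ab}$ and $g=\mathrm{sign}(X)$. The integer $X$ is odd, and exchanging the blocks preserves $\pi$ and negates $X$. So $\mathrm{Var}_\pi(g)=1$. It suffices to prove that $g$ changes in a stationary step with probability $e^{-\Omega(r^2)}$.

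Put $X_0=Ms\omega/4=\Theta(m^{3/2}r^{1/2})$. On the core, $\omega\zeta_1$ equals $X/(Ms)$ plus an independent centered Gaussian of variance at most $1/(Ms)$. Since $Ms\omega^2=\Theta(mr)$, this Gaussian has absolute value at most $\omega/4$ with probability at least $1/2$. If also $|X|\le X_0$, then $|\zeta_1|\le1/2$ and $\zeta$ is not good. Lemmas 1 and 2 give
$$\pi(|X|\le X_0)\le2e^{-r_0^2/\Lambda^9}+e^{-m^3}=e^{-\Omega(r^2)}.\tag9$$
A step that changes at most $X_0/2$ comparisons can change $g$ only when $|X|\le X_0$. This proves the second statement.

For $\mathfrak M$, let $\theta$ be the Gaussian variable on all $m$ alternatives, and put $\hat X=\frac M2(\theta(B_1)-\theta(B_2))$. Given an obedient $W$, it has mean $X$ and variance $Ms/2$. By (9) and the Gaussian tail bound,
$$\Pr(\mathrm{sign}\,\hat X\ne g(W))\le e^{-m^3}+e^{-\Omega(r^2)}+e^{-X_0^2/(Ms)}=e^{-\Omega(r^2)}.$$
The pair $(W',\theta)$ has the same law as $(W,\theta)$. So $\Pr(g(W)\ne g(W'))$ is at most twice this quantity. □

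## 5 SUMMARY AND FUTURE WORK

For priors that penalize cyclic triples, the polynomial guarantee of Hughes et al. (2015) extends from $t=O(m^{-3}\log m)$ to $t=4/m$ and slightly beyond. Unless NP = RP, no algorithm extends it to $t=4/(m-m^\delta)$ for any fixed $\delta\in(0,1)$.

Several questions remain. Does hardness persist near the threshold with a constant number of votes? Can a nonlocal algorithm run in polynomial time for some $r$ of larger order than $\sqrt{\log m}$? What happens above the threshold when the votes are generated by the model rather than chosen in the worst case?
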